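\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,float,enumitem}
\usepackage[hidelinks]{hyperref}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\newcommand{\Om}{\Omega}
\newcommand{\A}{\mathcal A}
\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\ox}{\overline x}
\newcommand{\os}{\overline\sigma}
\newcommand{\up}{\underline p}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\operatorname{TV}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{The Sample Complexity of Equilibrium Implementation\\
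under Opaque Partial Commitment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sender is bound by an installed recommendation policy with probability
$\rho$, and a receiver learns about the policy from a certified sample.
Zhang and Li proved that an exact perfect Bayesian equilibrium implements the
true policy with high probability, assuming finitely many separated types, a
common recommendation support, and a positive obedience margin $\gamma$.
We remove finiteness, separation, and common support. For an arbitrary prior,
every policy in its support with a positive margin is implemented exactly with
probability tending to one. We also determine how large the sample must be.
Suppose there are $n$ actions, and the true policy has prior mass $w$ and makes
each recommendation it uses with probability at least $\up\ge0$. An exact
equilibrium whose outcome is within distance $\delta\ge0$ of the policy is
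reached with probability $1-\eta$ after order
\[
\frac{\log(1/(w\eta))}{\max\{\up\gamma^2,\ \gamma^n\min\{\delta,\gamma\}\}}
\]
observations, with a constant depending only on $n$. For $n\ge3$, $0<\rho<1$,
and small values of the other parameters, a matching lower bound holds against
every equilibrium selection. The factor $\gamma^{-n}$ is caused by discretion:
senders displaced from one recommendation can discredit a more frequent one.
Under full commitment the dependence on $1/\gamma$ is at most quadratic.
\end{abstract}

\section{Introduction}

In the benchmark model of Bayesian persuasion, the receiver knows the sender's
policy and the sender cannot depart from it~\cite{KG}. A policy can then be
implemented whenever its recommendations are obedient. Zhang and Li~\cite{ZL}
relax both premises. Their policy depends on a type $\theta$ hidden from the
receiver, and it binds only with probability $\rho$. Before play, the receiver
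inspects $N$ certified state--recommendation pairs drawn from the policy.

Their main result concerns a test that opens the communication channel if all
recommendations are obedient under the posterior-predictive distribution.
Following recommendations is then a perfect Bayesian equilibrium (PBE).
Suppose that there are finitely many types, that all of them use the same set
of recommendations, and that the true policy has obedience margin $\gamma>0$.
By \cite[Theorem~6.7]{ZL}, the test is passed with probability at least
$1-\eta$ once
\begin{equation}
N\ge\frac1{h^\circ}\log\frac{A_E}{\eta\alpha^\circ}.
\label{eq:old}
\end{equation}
Here $h^\circ$ is the Bhattacharyya distance to the nearest other candidate
policy, $A_E$ is a sum over the other candidates, and $\alpha^\circ$ is a
posterior threshold; see \eqref{eq:old-constants}.

This leaves two questions. First, are the restrictions on false types needed?
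One harmless candidate close to the truth makes \eqref{eq:old} arbitrarily
large, and one candidate with an extra recommendation can make the test fail
forever. Second, how much data does implementation require if any test and any
equilibrium may be used?

Our approach is to give up obedience on some messages. We \emph{release} a
message by letting the receiver respond to it freely. A sender who was meant to
use that message may then move to another one and endanger its obedience, so
releases can propagate. We stop when every remaining message has enough slack
to absorb all displaced senders. The analysis measures how far this cascade
travels.

The paper makes three contributions.
\begin{enumerate}[leftmargin=2em,label=(\roman*)]
\item \emph{Exact implementation from the margin alone.}
For an arbitrary type space, the true policy is implemented exactly after
$O(\log(n/(w\eta))/(p_{\min}\gamma^2))$ observations. Here $n$ is the number of
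actions, $w$ is the prior mass of the policy, and $p_{\min}$ is its smallest
positive recommendation probability. For a prior without atoms, a local mass
replaces $w$. The number of states, the number of types, and their separation
do not appear. The bound \eqref{eq:old} also remains valid without common
support; see Theorem~\ref{thm:main}(i) and Proposition~\ref{prop:old}.
\item \emph{Arbitrarily rare recommendations.}
If the outcome may differ from the policy by $\delta$ in total variation,
$p_{\min}$ can be removed as well, at a cost of order
$\gamma^{-n}/\min\{\delta,\gamma\}$ for fixed $n$. The equilibrium is still
exact. When the type is drawn from the prior, one sample size works for all
priors; see Theorem~\ref{thm:main}(ii) and Corollary~\ref{cor:average}.
\item \emph{A matching lower bound.}
Both rates are necessary, already with two types that share their support and
their sender preferences. The lower bound covers all equilibria, including
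those that mix or change the meaning of messages; see
Theorem~\ref{thm:lower}.
\end{enumerate}

As in \cite{ZL}, the policy is installed exogenously, calibration is not
strategic, and implementation means that some equilibrium has the desired
outcome. We give the institution no new instrument. It only has to leave the
channel open.

Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:model} sets
up the game. Section~\ref{sec:learning} treats learning and defines the release
test. Section~\ref{sec:implementation} states the implementation results,
Section~\ref{sec:lower} gives the lower bound, and
Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Relation to the Literature}
\label{sec:lit}

\paragraph{Partial commitment.}
Min~\cite{Min} and Lipnowski, Ravid, and Shishkin~\cite{LRS} study persuasion
when commitment holds with a given probability. The model with certified
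calibration is due to Zhang and Li~\cite{ZL}, the closest work to ours. We use
their observation that a sender who obtains a favorite action has no profitable
deviation. They show that their test can fail without common support and
suggest other restrictions on false types as substitutes. Our construction
needs no such restriction.

\paragraph{Learning a signaling scheme.}
Probine, Karabag, and Topcu~\cite{PKT} consider a fully committed sender and a
receiver who best responds to empirical frequencies. They bound the sender's
loss and prove polynomial sample lower bounds. Their sender cannot react to
the receiver's estimate, so a poorly estimated signal does not affect the
others. That reaction is the source of our exponential lower bound.

\paragraph{Contagion and robustness.}
Rubinstein~\cite{Rub} showed that an unlikely event can determine equilibrium
play through a chain of best responses. Monderer and Samet~\cite{MS} and Kajii
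and Morris~\cite{KM} construct equilibria by fixing behavior on a suitable
event and solving for the rest. We borrow this device, and our cascade bound
plays the role of the critical path result in \cite{KM}. The release test is a
threshold process in the sense of Granovetter~\cite{Gra}. For cheap talk, Eliaz
and Frug~\cite{EF} use an infection argument to show that rare disagreement
states can coarsen communication everywhere. Here the infection starts from
sampling error, and we determine its worst-case amplification.

\paragraph{Posterior concentration.}
Combining tests with prior mass near the truth is the classical route to
Bayesian consistency~\cite{Sch,GGV}. Working under a mixture law and then
transferring to the true law is also standard; see Birg\'e~\cite{Bir}.
Diaconis and Freedman~\cite{DF} and Fudenberg, He, and Imhof~\cite{FHI} obtain
uniform results for multinomial posteriors under positivity conditions on the
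prior. Our learning lemma applies these familiar methods to the $O(n^2)$ linear
statistics that matter for incentives. The statistical step of our lower bound
is Le Cam's two-point method.

\section{The Calibration Environment with General Types}
\label{sec:model}

\subsection{Primitives and reduced forms}

The state space $\Om$ is finite, with full-support prior $\mu$. Actions and
messages form the same set $\A=\M$, of size $n\ge2$. The receiver has utility
$u_R:\A\times\Om\to[0,1]$, and we put
$R=\max_{\omega,a,b}|u_R(a,\omega)-u_R(b,\omega)|\le1$. The binding probability
is $\rho\in[0,1]$.

Types lie in an arbitrary probability space $(\Theta,\lambda_0)$. A type
specifies, measurably, a sender utility $u_S^\theta:\A\times\Om\to[0,1]$, a
binding kernel $\pi^\theta:\Om\to\Delta(\M)$, and a discretionary prescription
$\os^\theta:\Om\to\Delta(\M)$. As in \cite{ZL}, prescriptions are sender best:
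\begin{equation}
\supp\os^\theta(\cdot\mid\omega)\subseteq\argmax_{a\in\A}u_S^\theta(a,\omega).
\label{eq:best}
\end{equation}
All of this is common knowledge. The sender knows the realized type and the
receiver does not. The \emph{reduced form}, or policy, of type $\theta$ is
\[
x^\theta_{\omega m}
=\mu(\omega)\bigl[\rho\pi^\theta(m\mid\omega)+(1-\rho)\os^\theta(m\mid\omega)\bigr].
\]
For $x\in\Delta(\Om\times\M)$ and $H\subseteq\M$, write
\[
p_m(x)=\sum_\omega x_{\omega m},\qquad
p_H(x)=\sum_{m\in H}p_m(x),\qquad
D_{m,a}(x)=\sum_\omega x_{\omega m}[u_R(m,\omega)-u_R(a,\omega)].
\]
We say that $x$ has \emph{margin} $\gamma\in(0,1]$ if
$D_{m,a}(x)\ge\gamma p_m(x)$ for all $m$ and $a\ne m$. Throughout,
$\theta^\circ$ is the true type and
\[
P=x^{\theta^\circ},\qquad S=\{m:p_m(P)>0\},\qquad p_{\min}=\min_{m\in S}p_m(P).
\]
Only $P$ will be required to have a margin.

\subsection{Stage I: calibration}

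A public transcript $Z_N\sim P^{\otimes N}$ is generated without any strategic
move. Let $\ell(z)=\int(x^\theta)^{\otimes N}(z)\,\lambda_0(d\theta)$ be the
prior-predictive law, and call $z$ \emph{feasible} if $\ell(z)>0$. The
posterior and the predictive reduced form are then
\[
\lambda_z(d\theta)=\frac{(x^\theta)^{\otimes N}(z)}{\ell(z)}\lambda_0(d\theta),
\qquad
\ox^z=\int x^\theta\,\lambda_z(d\theta).
\]
The acceptance set $\mathcal C_N(\tau)$ of \cite{ZL} consists of the feasible
$z$ with $D_{m,a}(\ox^z)\ge\tau p_m(\ox^z)$ for all $m$ and $a\ne m$.

\subsection{Stage II: deployment}

In the continuation game $\Gamma(z)$, the type has law $\lambda_z$ and a new
state is drawn from $\mu$. Independently, with probability $\rho$, a device
draws the message from $\pi^\theta(\cdot\mid\omega)$. Otherwise the sender
chooses it, using a measurable strategy $s(m\mid\theta,\omega)$. The receiver
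sees the message but not its source, and acts according to $r(a\mid m)$. The
institution can instead close the channel, in which case the receiver best
responds to $\mu$. We call this the \emph{fallback}.

\begin{definition}[Equilibrium and implementation]
A PBE of $\Gamma(z)$ consists of strategies $(s,r)$ and beliefs such that the
sender's choice is optimal at every sender node, the receiver best responds at
every information set to her belief on its nodes, and beliefs obey Bayes' rule
after messages of positive probability. The outcome of type $\theta$ is
\[
y^\theta_{\omega a}
=\mu(\omega)\sum_m\bigl[\rho\pi^\theta(m\mid\omega)
+(1-\rho)s(m\mid\theta,\omega)\bigr]r(a\mid m).
\]
The strategies \emph{$\delta$-implement} $\theta$ if
$\TV(y^\theta,x^\theta):=\frac12\|y^\theta-x^\theta\|_1\le\delta$.
Implementation is \emph{exact} if $\delta=0$.
\end{definition}

For finite $\Theta$ this is the equilibrium notion of \cite{ZL}. The tolerance
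$\delta$ concerns outcomes only, and it puts both players' expected payoffs
given $\theta$ within $\delta$ of their targets. Incentive constraints are
never relaxed.

\section{Predictive Learning and the Release Test}
\label{sec:learning}

\subsection{Predictive accuracy without separation}

Let $\chi^2(P\|x)=\sum_{P_{\omega m}>0}P_{\omega m}^2/x_{\omega m}-1\in[0,\infty]$.
The prior enters our bounds only through
\[
\kappa_N(P)=\inf_{u\ge0}
\Bigl\{Nu-\log\lambda_0\{\theta:\chi^2(P\|x^\theta)\le u\}\Bigr\}.
\]
If the types with reduced form $P$ have prior mass $w>0$, the choice $u=0$
gives $\kappa_N(P)\le\log(1/w)$. More generally, $\chi^2(P\|\cdot)$ is
continuous at $P$. Hence $\kappa_N(P)=o(N)$ whenever $P$ lies in the
topological support of the prior law of $x^\theta$, as it does for
$\lambda_0$-almost every true type.

\begin{lemma}[Predictive accuracy]
\label{lem:learn}
Let $N\ge1$, $\eta\in(0,1)$, $L=\kappa_N(P)+\log(4n/\eta)<\infty$, and
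$\eps=4L/N$. With probability at least $1-\eta$, the transcript $z=Z_N$ is
feasible and, for all $m$ and $a\ne m$,
\begin{align}
\sqrt{p_m(\ox^z)}&\le\sqrt{p_m(P)}+3\sqrt\eps,\label{eq:acc-p}\\
D_{m,a}(\ox^z)&\ge D_{m,a}(P)-3\sqrt{p_m(P)\eps}-7\eps,\label{eq:acc-D}\\
p_{\M\setminus S}(\ox^z)&\le9\eps.\label{eq:acc-S}
\end{align}
If the probability is also taken over $\theta^\circ\sim\lambda_0$, the same
statement holds with $L=n+\log(4n/\eta)$, and it holds for
\eqref{eq:acc-p}--\eqref{eq:acc-D} alone with $L=\log(4n/\eta)$.
\end{lemma}

The proof, in Appendix~\ref{app:learning}, measures the fit between a reduced
form and the data by a function that is convex in the reduced form. A tail
bound valid for each type therefore passes to the posterior mixture without a
union bound over types.

\subsection{Self-contained sets and the release algorithm}

Fix a feasible $z$. Define the slack of a message and the discretionary mass of
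a set of messages by
\[
d_m=\min_{a\ne m}D_{m,a}(\ox^z),\qquad
q(U)=(1-\rho)\int\sum_\omega\mu(\omega)\os^\theta(U\mid\omega)\,\lambda_z(d\theta).
\]
Note that $q(U)\le\min\{p_U(\ox^z),1-\rho\}$.

\begin{definition}[Self-contained set]
A set $U\subseteq\M$ is \emph{self-contained} if it includes every $m$ with
$p_m(\ox^z)=0$, and $d_m\ge Rq(U)$ for every $m\notin U$.
\end{definition}

\begin{algorithm}[H]
\caption{The release test}
\label{alg:release}
\small
\textbf{Input.} The predictive quantities $\ox^z$ and $q$ of a feasible transcript.
\begin{enumerate}[leftmargin=2em,itemsep=0.1em,topsep=0.3em]
\item \textbf{Initialization.} Set $U=\{m:p_m(\ox^z)=0\}$.
\item \textbf{Release.} While some $m\notin U$ has $d_m<Rq(U)$, add it to $U$.
\item \textbf{Output.} Return $U(z)=U$.
\end{enumerate}
\end{algorithm}

The output is the \emph{smallest} self-contained set. It is self-contained by
the stopping rule. If $V$ is self-contained and the current set $U$ lies in
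$V$, then the next message added has $d_m<Rq(U)\le Rq(V)$, so it also lies in
$V$. The algorithm needs one pass through the sorted slacks. It does not use
$\gamma$, $\delta$, $\eta$, or the true type.

\section{Static and Post-calibration Implementation}
\label{sec:implementation}

\subsection{An exact PBE after every feasible transcript}

\begin{theorem}[Obedience outside a self-contained set]
\label{thm:static}
Let $z$ be feasible and let $U$ be self-contained. Then $\Gamma(z)$ has a PBE
such that, for every $m\notin U$:
\begin{enumerate}[leftmargin=2em,label=\textup{(\roman*)}]
\item the receiver follows $m$;
\item $s(m\mid\theta,\omega)\ge\os^\theta(m\mid\omega)$ for all $(\theta,\omega)$;
\item conditional on $m$, following is better than any other action by at least
\begin{equation}
\frac{d_m-Rq(U)}{p_m(\ox^z)+q(U)}.
\label{eq:gap}
\end{equation}
\end{enumerate}
In this PBE, $\TV(y^\theta,x^\theta)\le p_U(x^\theta)$ for every type $\theta$.
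\end{theorem}

The proof is in Appendix~\ref{app:static}. For each feasible $z$, fix such a PBE
with $U=U(z)$ and call it the \emph{release equilibrium}. If
$z\in\mathcal C_N(0)$, only messages of predictive probability zero are
released, and we recover the direct-following equilibrium of
\cite[Theorem~6.3]{ZL}.

\subsection{When is the true policy implemented?}

It remains to bound the probability that $P$ assigns to released messages.
Up to sampling error, displaced senders of total mass $Q$ can force the release
of a message only if its probability is at most $Q/\gamma$. Each release
therefore multiplies the displaced mass by at most about $1+1/\gamma$.

\begin{lemma}[Size of the cascade]
\label{lem:cascade}
Suppose $P$ has margin $\gamma$ and \eqref{eq:acc-p}--\eqref{eq:acc-D} hold. If
$|U(z)|=k\ge1$, then
\[
p_{U(z)}(P)\le\min\left\{
\frac{2^{10}(1+\gamma)^{k-1}\eps}{\gamma^{k+1}},\ \
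k\left(\frac{2(1-\rho)}\gamma+\frac{72\eps}{\gamma^2}\right)\right\}.
\]
\end{lemma}

\begin{theorem}[High-probability implementation]
\label{thm:main}
Consider any environment of Section~\ref{sec:model}, and suppose $P$ has margin
$\gamma$. Let $N\ge1$, $\eta\in(0,1)$, and $L=\kappa_N(P)+\log(4n/\eta)<\infty$.
Conditional on $\theta^\circ$, with probability at least $1-\eta$ the transcript
is feasible and the release equilibrium has the following properties.
\begin{enumerate}[leftmargin=2em,label=\textup{(\roman*)}]
\item It implements $\theta^\circ$ exactly if
\[
N\ge\frac{2^{10}L}{p_{\min}\gamma^2}.
\]
In that case the true type uses its prescription, and the receiver follows every
$m\in S$ with conditional gap at least $\gamma/2$. If all types have
recommendation support $S$, then also $Z_N\in\mathcal C_N(\gamma/2)$.
\item For $\delta>0$, it $\delta$-implements $\theta^\circ$ if
\[
N\ge\frac{2^{12}(1+\gamma)^nL}{\gamma^n\min\{\delta,\gamma\}}.
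\]
\item It satisfies
$\displaystyle\TV(y^{\theta^\circ},P)\le\frac{2n(1-\rho)}\gamma+\frac{288\,nL}{N\gamma^2}$.
\end{enumerate}
\end{theorem}

The proofs of these results and of those in the next subsection are in
Appendix~\ref{app:entry}. The last sentence of part (i) shows that separation
is unnecessary even for the original test.

\subsection{Consequences and comparison with the separated case}

\begin{corollary}[Consistency under every prior]
\label{cor:consistency}
If $P$ has a positive margin and lies in the topological support of the prior
law of $x^\theta$, then the probability that the release equilibrium fails to
implement $\theta^\circ$ exactly tends to zero exponentially in $N$.
\end{corollary}

\begin{corollary}[One sample size for all priors]
\label{cor:average}
Draw $\theta^\circ$ from $\lambda_0$. If $\delta>0$ and
\[
N\ge\frac{2^{12}(1+\gamma)^n\log(4n/\eta)}{\gamma^n\min\{\delta,\gamma\}},
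\]
then the probability that $P$ has margin $\gamma$ but the release equilibrium
does not $\delta$-implement $\theta^\circ$ is at most $\eta$. If $\up>0$ and
$N\ge2^{10}(n+\log(4n/\eta))/(\up\gamma^2)$, then the probability that $P$ has
margin $\gamma$ and $p_{\min}\ge\up$ but is not implemented exactly is at most
$\eta$.
\end{corollary}

For a few widely separated types, \eqref{eq:old} can be smaller than the sample
size in Theorem~\ref{thm:main}(i). The release equilibrium attains that bound
too. For finite $\Theta$ with a full-support prior, let
$E=\{\theta:x^\theta=P\}$ and
\begin{equation}
b^\circ=e^{-h^\circ}=\max_{\theta\notin E}\sum_{\omega,m}\sqrt{P_{\omega m}x^\theta_{\omega m}},
\quad
A_E=\sum_{\theta\notin E}\sqrt{\frac{\lambda_0(\theta)}{\lambda_0(E)}},
\quad
\alpha^\circ=\frac{\gamma p_{\min}}{4R+\gamma p_{\min}},
\label{eq:old-constants}
\end{equation}
with $b^\circ=A_E=0$ if $E=\Theta$, and with $0^0=1$.

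\begin{proposition}[The separated bound without common support]
\label{prop:old}
If $\Theta$ is finite, $P$ has margin $\gamma$, and
$A_E(b^\circ)^N\le\eta\alpha^\circ$, then the conclusions of
Theorem~\ref{thm:main}\textup{(i)} hold with probability at least $1-\eta$.
\end{proposition}

\paragraph{Why common support can be dropped.}
In the counterexample of \cite[Section~6.3]{ZL}, there is one state,
$\rho=1/2$, and the receiver prefers action $0$ to action $1$. The true type
always recommends $0$, while a false type recommends $1$ when it has
discretion. The false type is never eliminated, so the original test rejects at
every $N$. Algorithm~\ref{alg:release} releases message $1$ and then stops,
because $d_0\ge R/2\ge Rq(\{1\})$. The true type is implemented exactly at
every $N$.

\section{Lower Bounds for Every Equilibrium Selection}
\label{sec:lower}

The release test guards against the worst possible behavior of displaced
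senders. One might expect a better choice of equilibrium to avoid the factor
$\gamma^{-n}$. The next theorem shows that no choice does. We read $1/0$ as
$\infty$.

\begin{theorem}[Necessary sample size]
\label{thm:lower}
Let $n\ge3$, $0<\rho<1$, and $\gamma,w,\eta\in(0,1/8]$. Let
$\up,\delta\in[0,\rho(1-\rho)/(32n)]$, not both zero. There is an environment
with $n$ actions, $n+2$ states, and two types with the following properties.
The types have the same sender utility and their reduced forms have the same
support. The true type has prior mass $w$, margin $\gamma$, and
$p_{\min}\ge\up$. If
\[
N<2^{-12}\log\frac1{w\eta}\cdot
\min\left\{\frac1{\up\gamma^2},\ \frac{(1-2\gamma)^n}{\gamma^n\min\{\delta,\gamma\}}\right\},
\]
then, with probability greater than $\eta$ under the true type, neither the
fallback nor any PBE of $\Gamma(Z_N)$ $\delta$-implements $\theta^\circ$.
\end{theorem}

The construction, given in Appendix~\ref{app:lower}, is a chain. The sender in
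state $k$ likes action $k$ best and action $k+1$ almost as much. When $\up=0$,
state $k+1$ is about $1/\gamma$ times as likely as state $k$ along the chain.
If action $k$ cannot be induced, this sender pools with the next one and makes
action $k+1$ unacceptable to the receiver. Implementing the frequent
recommendations thus requires obedience to the rarest one, and the two types
differ only in how often they make that recommendation.

Let $N^\star$ be the least $N$ with the following property. In every
environment with $n$ actions and binding probability $\rho$, if $P$ has prior
mass at least $w$, margin $\gamma$, and $p_{\min}\ge\up$, then with probability
at least $1-\eta$ some PBE of $\Gamma(Z_N)$ $\delta$-implements $\theta^\circ$.
Theorems~\ref{thm:main} and~\ref{thm:lower}, with $\kappa_N(P)\le\log(1/w)$,
give the following.

\begin{corollary}[Sample complexity]
In the parameter range of Theorem~\ref{thm:lower}, let
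$\Psi=\max\{\up\gamma^2,\gamma^n\min\{\delta,\gamma\}\}$. Then
\[
2^{-12}(1-2\gamma)^n\,\frac{\log(1/(w\eta))}{\Psi}
\le N^\star\le
\left\lceil2^{12}(1+\gamma)^n\,\frac{\log(4n/(w\eta))}{\Psi}\right\rceil.
\]
For $\delta=0$, the factors $(1-2\gamma)^n$ and $(1+\gamma)^n$ can be omitted.
\end{corollary}

The two sides agree up to a factor depending only on $n$, and up to a universal
factor when $\gamma\le1/n$ and $w\eta\le1/n$.

\paragraph{The cost of discretion.}
Fix $n\ge3$, $w$, and $\eta$, and take $\up=0$. At $\rho=1$,
Theorem~\ref{thm:main}(iii) shows that order $1/(\delta\gamma^2)$ observations
suffice. At every $\rho\in(0,1)$, however close to one, order
$1/(\delta\gamma^n)$ observations are needed once $\delta$ is small.

\paragraph{Why the margin remains.}
The remaining incentive hypothesis cannot be weakened to $D_{m,a}(P)\ge0$.
Appendix~\ref{app:zero} gives a weakly obedient true type and a $\delta>0$ for
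which $\delta$-implementation fails after every transcript of every length.

\section{Conclusion}
\label{sec:conclusion}

A positive obedience margin, together with prior mass near the true policy, is
enough for implementation after certified calibration. False types may be
infinitely many, close to the truth, and free to use other recommendations.
What makes calibration expensive is the combination of rare recommendations
and sender discretion, which lets doubt about one message spread to the others.

Some questions remain. Our lower bound does not cover $n=2$ or
$\rho\in\{0,1\}$, and for growing $n$ the bounds differ by a factor
$O(e^{O(n\gamma)}\log n)$. The released set is easy to compute from the
predictive quantities, but behavior at released messages comes from a
fixed-point theorem, and we give no efficient algorithm for it. Under exact
implementation, the true type never reaches those messages.

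\appendix

\section{Proof of the Static Theorem}
\label{app:static}

We use the Fan--Glicksberg theorem~\cite{Fan,Gli}: a correspondence from a
nonempty compact convex subset of a locally convex Hausdorff space to itself,
with closed graph and nonempty convex values, has a fixed point.

\begin{proof}[Proof of Theorem~\ref{thm:static}]
If $\rho=1$, the sender never moves and $q(U)=0$. Let the receiver follow every
$m\notin U$, which is optimal because $d_m\ge0$. At her other information sets,
let her best respond to the Bayes belief, or to an arbitrary belief where
Bayes' rule does not apply. With $s=\os$ as a convention, (i)--(iii) hold. Now
assume $\rho<1$.

\emph{An auxiliary game.}
Define a measure on $\Theta\times\Om$ by
\[
\nu(d\theta,\omega)=(1-\rho)\mu(\omega)\os^\theta(U\mid\omega)\,\lambda_z(d\theta).
\]
Its total mass is $q(U)$. Let $\mathcal K$ be the set of
$\varphi\in L^2(\nu;\mathbb R^\M)$ with values in $\Delta(\M)$ almost
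everywhere. This set is nonempty, closed, bounded, and convex, and hence weakly
compact. Each $\varphi\in\mathcal K$ defines a sender strategy
\[
s_\varphi(m\mid\theta,\omega)
=\1\{m\notin U\}\,\os^\theta(m\mid\omega)
+\os^\theta(U\mid\omega)\,\varphi(m\mid\theta,\omega).
\]
Let $J^\varphi$ be the resulting law of $(\omega,m)$ in $\Gamma(z)$. It is
weakly continuous in $\varphi$, and
\begin{equation}
J^\varphi_{\omega m}=\ox^z_{\omega m}+\int_\Theta\varphi(m\mid\theta,\omega)\,\nu(d\theta,\omega)
\qquad(m\notin U).
\label{eq:J}
\end{equation}
Let $\mathcal R$ be the polytope of receiver strategies that follow every
$m\notin U$. For each integer $j\ge1$, consider the two-player game on
$\mathcal K\times\mathcal R$ with payoffs
\begin{align*}
F(\varphi,r)&=\sum_{m,a}r(a\mid m)\int\varphi(m\mid\theta,\omega)u_S^\theta(a,\omega)\,d\nu,\\
G_j(\varphi,r)&=\sum_{m\in U}\sum_{\omega,a}
\Bigl(J^\varphi_{\omega m}+\frac{\mu(\omega)}j\Bigr)r(a\mid m)u_R(a,\omega).
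\end{align*}
Both are affine in each argument. They are jointly continuous because $r$ is
finite dimensional. The Fan--Glicksberg theorem, applied to the best-response
correspondence, gives an equilibrium $(\varphi_j,r_j)$. For $m\in U$, the
lottery $r_j(\cdot\mid m)$ is a best response to the belief
$\beta_{j,m}\in\Delta(\Om)$ proportional to $J^{\varphi_j}_{\cdot m}+\mu/j$.

Pass to a subsequence along which $\varphi_j\to\varphi$ weakly, $r_j\to r$, and
$\beta_{j,m}\to\beta_m$ for all $m\in U$. Then $\varphi$ maximizes
$F(\cdot,r)$, so for $\nu$-almost every $(\theta,\omega)$ it is supported on
messages that are optimal against $r$. On the exceptional null set, replace it
by the first optimal message in a fixed order. This is a measurable change that
leaves $J^\varphi$ unaffected. Put $s=s_\varphi$. Properties (i) and (ii) hold
by construction.

\emph{Sender optimality.}
A prescribed message outside $U$ is followed, so by \eqref{eq:best} it gives the
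sender the largest possible payoff in that state. Every other message used by
$s$ comes from $\varphi$ and is optimal.

\emph{Receiver optimality.}
For $m\in U$, the lottery $r(\cdot\mid m)$ is a best response to $\beta_m$ by
continuity. If $p_m(J^\varphi)>0$, then $\beta_m$ is the state marginal of the
Bayes belief. Otherwise let the receiver believe that the sender had discretion
and that $(\theta,\omega)$ has law $\lambda_z\otimes\beta_m$. For $m\notin U$,
\eqref{eq:J} gives
\[
D_{m,a}(J^\varphi)\ge d_m-Rq(U)\ge0,\qquad
0<p_m(J^\varphi)\le p_m(\ox^z)+q(U).
\]
Thus following is optimal under the Bayes belief, and (iii) holds.

Finally, for any $\rho$, (i) and (ii) imply
$y^\theta_{\omega m}\ge x^\theta_{\omega m}$ for $m\notin U$. Therefore
$\TV(y^\theta,x^\theta)=\sum_{\omega,m}(x^\theta_{\omega m}-y^\theta_{\omega m})_+
\le p_U(x^\theta)$.
\end{proof}

\section{Proof of Predictive Accuracy}
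\label{app:learning}

We use Bernstein's inequality in the following form, a consequence of
\cite[Theorem~2.10]{BLM}. If $X_1,\dots,X_N$ are i.i.d.\ in $[-1,1]$ with
variance at most $v$, then for $t>0$,
\begin{equation}
\Pr\Bigl(\Bigl|\frac1N\sum_iX_i-\E X_1\Bigr|>\sqrt{2vt}+t\Bigr)\le2e^{-Nt}.
\label{eq:bernstein}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:learn}]
Write $x(f)=\sum_{\omega,m}x_{\omega m}f(\omega,m)$, and let $\widehat x^z$ be
the empirical distribution of $z$. Let $\1_H$ indicate that the message lies in
$H$. Consider the following list of pairs $(f,H)$, each with $|f|\le\1_H$:
\[
(\1_{\{m\}},\{m\}),\qquad
\bigl(\1_{\{m\}}[u_R(m,\cdot)-u_R(a,\cdot)],\{m\}\bigr)\ \ (a\ne m),\qquad
(\1_{\M\setminus S},\M\setminus S).
\]
It has $I=n^2+1$ entries. Let $T(x,z)\in[0,2]$ be the least $t\ge0$ such that
\begin{equation}
|\widehat x^z(f)-x(f)|\le\sqrt{2p_H(x)t}+t
\quad\text{for every listed pair.}
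\label{eq:fit}
\end{equation}

\emph{Step 1: a moment bound for the predictive law.}
If $Z\sim x^{\otimes N}$, then $\Pr(T(x,Z)>t)\le2Ie^{-Nt}$ by
\eqref{eq:bernstein}. Hence, for every $x$,
\begin{equation}
\E_{Z\sim x^{\otimes N}}e^{NT(x,Z)/2}
\le\int_0^\infty\min\{1,2I/u^2\}\,du=2\sqrt{2I}.
\label{eq:moment}
\end{equation}
For feasible $z$, integrate \eqref{eq:fit} with $x=x^\theta$ and
$t=T(x^\theta,z)$ against $\lambda_z$. The Cauchy--Schwarz inequality shows that
$T(\ox^z,z)\le\int T(x^\theta,z)\,\lambda_z(d\theta)$. By Jensen's inequality
and Bayes' rule,
\begin{equation}
\sum_z\ell(z)e^{NT(\ox^z,z)/2}
\le\int\sum_z(x^\theta)^{\otimes N}(z)e^{NT(x^\theta,z)/2}\,\lambda_0(d\theta)
\le2\sqrt{2I}.
\label{eq:moment-bar}
\end{equation}

\emph{Step 2: change of measure.}
Let $u\ge0$ be such that $B=\{\theta:\chi^2(P\|x^\theta)\le u\}$ has positive
prior mass. Such a $u$ exists because $\kappa_N(P)<\infty$. Every $z$ with
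$P^{\otimes N}(z)>0$ has positive likelihood on $B$, so it is feasible, and
Jensen's inequality gives
\[
\frac1{\ell(z)}\le\frac1{\lambda_0(B)^2}\int_B\frac{\lambda_0(d\theta)}{(x^\theta)^{\otimes N}(z)}.
\]
Summing over these $z$ yields
$\sum_zP^{\otimes N}(z)^2/\ell(z)\le(1+u)^N/\lambda_0(B)$. Take the infimum over
$u$ and apply Cauchy--Schwarz. For every set $A$ of transcripts,
\begin{equation}
P^{\otimes N}(A)^2\le e^{\kappa_N(P)}\ell(A).
\label{eq:change}
\end{equation}
Since $2\sqrt{2I}\le4n$ and $N\eps/2=2L$, Markov's inequality and
\eqref{eq:moment}--\eqref{eq:change} show that the event
\begin{equation}
T(P,z)\le\eps\quad\text{and}\quad T(\ox^z,z)\le\eps
\label{eq:event}
\end{equation}
fails with probability at most
$4ne^{-2L}+(4ne^{\kappa_N(P)-2L})^{1/2}\le\eta^2/8+\eta/\sqrt8<\eta$.

\emph{Step 3: consequences of \eqref{eq:event}.}
For a listed set $H$, let $p,\widehat p,\overline p$ be its probabilities under
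$P,\widehat x^z,\ox^z$. The first inequality in \eqref{eq:event} gives
$\sqrt{\widehat p}\le\sqrt p+\sqrt\eps$. The second gives
$(\sqrt{\overline p}-\sqrt{\eps/2})^2\le\widehat p+3\eps/2$, so
$\sqrt{\overline p}\le\sqrt{\widehat p}+2\sqrt\eps$. Thus
$\sqrt{\overline p}\le\sqrt p+3\sqrt\eps$, which proves \eqref{eq:acc-p} and
\eqref{eq:acc-S}. With $H=\{m\}$ we also obtain
\[
|D_{m,a}(\ox^z)-D_{m,a}(P)|
\le\sqrt{2\eps}\,(\sqrt p+\sqrt{\overline p})+2\eps
\le3\sqrt{p\eps}+7\eps.
\]

\emph{Step 4: a type drawn from the prior.}
Now $Z_N$ has law $\ell$, and no change of measure is needed. For any list of
$I$ pairs that does not depend on $\theta^\circ$, \eqref{eq:moment} and
\eqref{eq:moment-bar} show that \eqref{eq:event} fails with probability at most
$4\sqrt{2I}\,e^{-2L}$. For \eqref{eq:acc-p}--\eqref{eq:acc-D}, omit the last
pair, so that $I=n^2$ and $L=\log(4n/\eta)$ makes this at most $\eta$. To include
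\eqref{eq:acc-S}, list $(\1_H,H)$ for every $H\subseteq\M$. Then $I\le n^2+2^n$,
and $L=n+\log(4n/\eta)$ suffices.
\end{proof}

\section{Proofs of High-probability Implementation}
\label{app:entry}

In this appendix $p_m$ abbreviates $p_m(P)$.

\begin{proof}[Proof of Lemma~\ref{lem:cascade}]
Suppose $d_m\le Q$ for some $Q\ge0$. By \eqref{eq:acc-D} and the margin,
$\gamma p_m\le3\sqrt{p_m\eps}+7\eps+Q$. Solving this quadratic inequality and
using $\gamma\le1$ gives
\begin{equation}
\sqrt{p_m}\le\frac{3\sqrt\eps}\gamma+\sqrt{\frac{Q+7\eps}\gamma}
\le\sqrt{\frac Q\gamma}+\frac{6\sqrt\eps}\gamma.
\label{eq:one-step}
\end{equation}
List $U(z)$ as $m_1,\dots,m_k$ in the order of release, beginning with the
messages of predictive probability zero. Those have slack zero, and $R\le1$, so
\[
d_{m_i}\le q(\{m_1,\dots,m_{i-1}\})\qquad(1\le i\le k).
\]
Taking $Q=1-\rho$ in \eqref{eq:one-step}, squaring, and summing over $i$ proves
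the second bound.

For the first, put $W_0=0$ and $W_i=\sum_{j\le i}(\sqrt{p_{m_j}}+3\sqrt\eps)^2$.
By \eqref{eq:acc-p}, $q(\{m_1,\dots,m_{i-1}\})\le W_{i-1}$. Apply
\eqref{eq:one-step} with $Q=W_{i-1}$, and then the triangle inequality in
$\mathbb R^2$:
\[
\sqrt{W_i}
\le\left[W_{i-1}+\Bigl(\sqrt{W_{i-1}/\gamma}+\frac{9\sqrt\eps}\gamma\Bigr)^2\right]^{1/2}
\le\sqrt{1+1/\gamma}\,\sqrt{W_{i-1}}+\frac{9\sqrt\eps}\gamma.
\]
Since $1+1/\gamma\ge2$, summing the geometric series gives
\[
\sqrt{W_k}\le\frac{9}{1-2^{-1/2}}\,\frac{\sqrt\eps}\gamma\,(1+1/\gamma)^{(k-1)/2}
\le\frac{32\sqrt\eps}\gamma\,(1+1/\gamma)^{(k-1)/2}.
\]
The first bound follows from $p_{U(z)}(P)\le W_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:learn}.

(i) Here $\eps\le\gamma^2p_m/256$ for every $m\in S$. Let $V=\M\setminus S$. By
\eqref{eq:acc-S}, $q(V)\le9\eps$. For $m\in S$,
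\begin{align*}
d_m-Rq(V)&\ge\gamma p_m-3\sqrt{p_m\eps}-16\eps\ge\tfrac34\gamma p_m,\\
p_m(\ox^z)+q(V)&\le(\sqrt{p_m}+3\sqrt\eps)^2+9\eps\le\tfrac32p_m.
\end{align*}
The first line gives $d_m>0$, and so $p_m(\ox^z)>0$. Hence $V$ is
self-contained and $U(z)\subseteq V$. Then $p_{U(z)}(P)=0$, and
Theorem~\ref{thm:static} shows that the true type uses its prescription and is
implemented exactly. Since $q(U(z))\le q(V)$, the gap \eqref{eq:gap} is at least
$\gamma/2$. The two lines also give $d_m\ge(\gamma/2)p_m(\ox^z)$ on $S$. Under
common support $p_V(\ox^z)=0$, so $z\in\mathcal C_N(\gamma/2)$.

(ii) Let $k=|U(z)|$. If $k=0$, implementation is exact. Otherwise
Lemma~\ref{lem:cascade} and the condition on $N$ give
\[
p_{U(z)}(P)\le\min\{\delta,\gamma\}\,\gamma^{n-1-k}(1+\gamma)^{k-1-n}.
\]
For $k=n$, the left side would equal $1$ and the right side would be at most
$1/(1+\gamma)$. Thus $k\le n-1$, and the right side is at most $\delta$. Apply
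Theorem~\ref{thm:static}.

(iii) Combine the second bound of Lemma~\ref{lem:cascade} with
Theorem~\ref{thm:static}.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:consistency} and~\ref{cor:average}]
Solving the condition in Theorem~\ref{thm:main}(i) for $\eta$ bounds the
failure probability by $4n\exp(\kappa_N(P)-2^{-10}Np_{\min}\gamma^2)$. The first
corollary follows from $\kappa_N(P)=o(N)$. For the second, the proof of part
(ii) is deterministic given \eqref{eq:acc-p}--\eqref{eq:acc-D}, and that of part
(i) is deterministic given \eqref{eq:acc-p}--\eqref{eq:acc-S}. Use the last
sentence of Lemma~\ref{lem:learn}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:old}]
Let $\psi=\lambda_{Z_N}(\Theta\setminus E)$. By \cite[Lemma~6.5]{ZL}, which does
not use common support, $\E_{\theta^\circ}\psi\le A_E(b^\circ)^N$. So
$\psi\le\alpha^\circ$ with probability at least $1-\eta$. On this event
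$4R\psi\le(1-\psi)\gamma p_{\min}$. Write $\ox^z=(1-\psi)P+\psi Y$ for a
distribution $Y$, and let $V=\M\setminus S$. Then $q(V)\le\psi p_V(Y)$. For
$m\in S$ we have $p_m(Y)+p_V(Y)\le1$. Since also $\gamma\le R$,
\begin{align*}
d_m-Rq(V)&\ge(1-\psi)\gamma p_m-R\psi\ge\tfrac34(1-\psi)\gamma p_m,\\
p_m(\ox^z)+q(V)&\le(1-\psi)p_m+\psi\le\tfrac54(1-\psi)p_m.
\end{align*}
The argument now concludes as in Theorem~\ref{thm:main}(i).
\end{proof}

\section{Proof of the Lower Bound}
\label{app:lower}

\subsection{The environment}

Let $\zeta=\min\{\delta,\gamma\}$ and $K=(1-2\gamma)/\gamma\ge6$. Define
\[
t_{n-1}=\max\{2\up,4\zeta\},\qquad
t_k=\max\{\up,t_{k+1}/K\}\quad(k=n-2,\dots,1).
\]
These numbers are positive and nondecreasing in $k$, and they satisfy
\begin{equation}
t_1=\max\{\up,4\zeta K^{-(n-2)}\}\le\frac{t_{n-1}}2,\qquad
\gamma t_k<(1-\gamma)t_{k-1}\quad(2\le k\le n-1).
\label{eq:masses}
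\end{equation}
Take $\A=\{1,\dots,n\}$ and $\Om=\{+,-,1,\dots,n\}$, and put $c_n=1-1/(4n)$.
The table gives the prior and the payoffs. An entry $a\mapsto v$ means that
action $a$ pays $v$, and unlisted actions pay zero.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}llll@{}}
\toprule
State & Prior & Sender payoff & Receiver payoff\\
\midrule
$+$ & $2t_1/\rho$ & $n\mapsto1$ & $1\mapsto1$\\
$-$ & $t_1/(1-\rho)$ & $1\mapsto1$ & $n\mapsto1$\\
$1$ & $t_1/(1-\rho)$ & $1\mapsto1,\ \ 2\mapsto c_n$ & $1\mapsto1,\ \ n\mapsto1$\\
$2\le k\le n-1$ & $t_k/(1-\rho)$ & $k\mapsto1,\ \ k+1\mapsto c_n$
 & $k\mapsto1,\ \ 1\mapsto1-\gamma$\\
$n$ & the remainder & $n\mapsto1$ & $n\mapsto\frac12,\ \ 1\mapsto\frac12-g$\\
\bottomrule
\end{tabular}
\end{center}
The states other than $n$ have total probability at most
$nt_{n-1}/(1-\rho)+t_{n-1}/\rho\le nt_{n-1}/(\rho(1-\rho))\le1/8$. Hence
$\mu(n)\ge7/8$.

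Both types prescribe the sender's unique favorite action. Their binding kernels
send message $n$, except that in state $+$ they send message $1$ with
probability $\xi$. The true type has $\xi=\frac12+2\gamma$ and prior mass $w$.
The false type has $\xi=\frac12-2\gamma$; call its reduced form $P'$. The two
reduced forms differ only in the cells $(+,1)$ and $(+,n)$, with
\[
P_{+,1}=(1+4\gamma)t_1,\qquad P'_{+,1}=(1-4\gamma)t_1.
\]
Choose $g$ so that $D_{n,1}(P)=\gamma$. State $n$ contributes $g\mu(n)$ to this
slack, and the other states contribute at most $1/8$ in absolute value. Thus
$|g|\le2/7$ and $u_R(1,n)\in[3/14,11/14]$.

We check that $P$ has margin $\gamma$. Message $1$ has probability
$(3+4\gamma)t_1\le4t_1$. Its slack is $4\gamma t_1$ against action $n$ and
$(2+4\gamma)t_1$ against the other actions. A message $k\in\{2,\dots,n-1\}$ has
probability $t_k$ and reveals state $k$, where the gap is $\gamma$. Message $n$
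has slack $\gamma$ against action $1$, and at least $7/16-1/8>\gamma$ against
the other actions. Every message has probability at least $\up$.

\subsection{Unraveling in every equilibrium}

\begin{lemma}
\label{lem:unravel}
If $z$ is feasible and $\ox^z_{+,1}<t_1$, then neither the fallback nor any PBE
of $\Gamma(z)$ $\delta$-implements the true type.
\end{lemma}

\begin{proof}
Suppose a PBE $(s,r)$ does. Let $J$ be its law of $(\omega,m)$, and let $y$ be
the outcome of the true type. By ``sender $\omega$'' we mean the sender, of
either type, who has discretion in state $\omega$. Put
$h_k=\max_mr(k\mid m)$. If action $k$ has positive probability after every
message in a set $H$, then receiver optimality gives
\begin{equation}
\Sigma_H(k,a):=\sum_{m\in H}\sum_\omega J_{\omega m}[u_R(k,\omega)-u_R(a,\omega)]\ge0
\qquad(a\in\A).
\label{eq:sum}
\end{equation}
We show that every $h_k$ exceeds $1/2$, and then contradict \eqref{eq:sum}.

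\emph{Step 1: the frequent actions.}
We have $P_{n,n}=\mu(n)$ and $P_{n-1,n-1}=t_{n-1}$. The device sends message $n$
in both of these states, so
\[
y_{n,n}\le\mu(n)-\rho\mu(n)[1-r(n\mid n)],\qquad
y_{n-1,n-1}\le t_{n-1}h_{n-1}+\rho\mu(n-1)[1-r(n\mid n)].
\]
Compare $P$ and $y$ on the union of the two cells. As $\mu(n)-\mu(n-1)\ge3/4$,
\begin{equation}
\delta\ge\tfrac34\rho[1-r(n\mid n)]+t_{n-1}(1-h_{n-1}).
\label{eq:top}
\end{equation}
Since $\delta\le\rho/96$, this gives $h_n\ge r(n\mid n)\ge3/4$.

\emph{Step 2: $h_{k-1}\ge c_nh_k$ for $2\le k\le n-1$.}
Let $H=\{m:r(k\mid m)>0\}$, and suppose that sender $k-1$ uses only messages in
$H$. The difference $u_R(k,\omega)-u_R(1,\omega)$ equals $\gamma$ in state $k$.
It is at most $-(1-\gamma)$ in state $k-1$, at most $-3/14$ in state $n$, and
nonpositive elsewhere. So the discretionary branch contributes at most
$\gamma t_k-(1-\gamma)t_{k-1}<0$ to $\Sigma_H(k,1)$. The binding branch
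contributes at most zero, because it sends the same message in states $k$ and
$n$, and $\gamma\mu(k)<\frac3{14}\mu(n)$. This contradicts \eqref{eq:sum}.

Hence some optimal message $m$ of sender $k-1$ has $r(k\mid m)=0$. It pays that
sender $r(k-1\mid m)\le h_{k-1}$. The same sender can secure $c_nh_k$, which
proves the claim.

\emph{Step 3: $h_{n-1}\ge\frac34c_n$.}
If $\delta\le\gamma$, then $t_{n-1}\ge4\delta$, and \eqref{eq:top} gives
$h_{n-1}\ge3/4$. Assume $\delta>\gamma$, so that $t_{n-1}\ge4\gamma$. Let
$H=\{m:r(n\mid m)>0\}$. By Step 1, $n\in H$, and senders $+$ and $n$ use only
messages in $H$. Thus all the probability whose installed recommendation is $n$
falls in $H$. Its contribution to $\Sigma_H(n,1)$ is
$D_{n,1}(\ox^z)\le D_{n,1}(P)=\gamma$, since $\ox^z_{+,n}\ge P_{+,n}$. Of the
remaining probability, only sender $-$ can contribute a positive amount, and
that amount is at most $t_1$. If sender $n-1$ used only messages in $H$, then
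\eqref{eq:masses} would give
\[
\Sigma_H(n,1)\le\gamma+t_1-(1-\gamma)t_{n-1}
\le\bigl(\tfrac14+\tfrac12-\tfrac78\bigr)t_{n-1}<0.
\]
So that sender has an optimal message outside $H$. As in Step 2,
$h_{n-1}\ge c_nh_n\ge\frac34c_n$.

\emph{Step 4: the first action.}
Steps 1--3 give $h_k\ge\frac34c_n^{\,n}\ge\frac9{16}$ for every $k$. Let
$H=\{m:r(1\mid m)>1/2\}$. Sender $-$ maximizes the probability of action $1$ and
so uses only messages in $H$. Senders $+,2,\dots,n$ receive less than $1/2$ from
such a message and can secure $9/16$, so they avoid $H$. Sender $1$ contributes
zero to $\Sigma_H(1,n)$. Since $n\notin H$, the device can reach $H$ only by
sending message $1$ in state $+$. Therefore
\[
\Sigma_H(1,n)\le\ox^z_{+,1}-t_1<0,
\]
contradicting \eqref{eq:sum}.

For the fallback, take $s=\os$ and let $r(\cdot\mid m)$ be one fixed best
response to $\mu$ for all $m$. Every message is then optimal for the sender.
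Each set $H$ used above is empty or equal to $\M$, so \eqref{eq:sum} holds for
it. The same argument applies.
\end{proof}

\subsection{The testing argument}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $A$ be the set of feasible transcripts with $\lambda_z(\theta^\circ)\ge1/2$.
A feasible $z\notin A$ has $\ox^z_{+,1}<t_1$, so Lemma~\ref{lem:unravel} applies
to it. It therefore suffices to show that $P^{\otimes N}(A)\ge1-\eta$ forces $N$
to be at least the stated threshold.

In each of the cells $(+,1)$ and $(+,n)$, the laws $P$ and $P'$ differ by
$8\gamma t_1$, and both are at least $t_1/2$. Hence they have the same support,
and both $\chi^2(P\|P')$ and $\chi^2(P'\|P)$ are at most $v=256\gamma^2t_1$. By
Cauchy--Schwarz,
\[
P^{\otimes N}(A)^2\le e^{Nv}(P')^{\otimes N}(A),\qquad
(P')^{\otimes N}(A^c)^2\le e^{Nv}P^{\otimes N}(A^c).
\]
The definition of $A$ gives $(P')^{\otimes N}(A)\le w/(1-w)\le8w/7\le1/7$. If
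$P^{\otimes N}(A)\ge1-\eta\ge7/8$, multiplying the two inequalities yields
\[
\frac9{16}=\Bigl(\frac78\cdot\frac67\Bigr)^2\le\frac87\,w\eta\,e^{2Nv}.
\]
Since $w\eta\le1/64$, it follows that $e^{2Nv}\ge(w\eta)^{-1/2}$. By
\eqref{eq:masses},
\[
N\ge\frac{\log(1/(w\eta))}{2^{10}\gamma^2t_1}
=2^{-10}\log\frac1{w\eta}\cdot
\min\left\{\frac1{\up\gamma^2},\ \frac{(1-2\gamma)^{n-2}}{4\gamma^n\zeta}\right\},
\]
which is at least the threshold in the theorem.
\end{proof}

\subsection{Failure at zero margin}
\label{app:zero}

Take $\delta>0$ in the construction, give the true type $\xi=1/2$, and again
choose $g$ so that $D_{n,1}(P)=\gamma$. Now $D_{1,n}(P)=0$ and all other slacks
are positive, so $P$ is weakly obedient. The proof of Lemma~\ref{lem:unravel}
is unchanged. The false type has positive posterior after every feasible
transcript, so $\ox^z_{+,1}<t_1$ always. Hence the true type is never
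$\delta$-implemented.

\end{document}
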